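\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Adv}{Adv}

\title{Time versus Approximation for $\ell_1$ Low Rank Approximation:\\
Algorithms and Matching Low-Degree Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

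\begin{document}
\maketitle

\begin{abstract}
For entrywise $\ell_1$ rank-$k$ approximation of an $n\times d$ matrix, Mahankali and Woodruff gave two bicriteria algorithms: factor $\tO(\sqrt k)$ in polynomial time, and a constant factor in $2^{\tO(k^2)}+\poly(nd)$ time. We study every factor in between. For $1\le\alpha\le\sqrt k$, we give a randomized $O(\alpha)$-approximation with no extra rank and running time
$$2^{\tO(k^2/\alpha^2)}+\poly(nd).$$

We match this exponent with a lower bound in the low-degree polynomial model. For $\alpha\le\sqrt k/\log^7k$, we construct two distributions whose optimal errors differ by a factor $\alpha$, and which polynomials of degree $k^2/(\alpha^2\log^{14}k)$ cannot tell apart. This bound allows output rank $k+k/\log^3k$. A second bound shows that factor $k^{1/2-\delta}$ needs degree $k^{1-\delta}$, even with output rank $k^{1+c}$ for some $c=c(\delta)>0$. The model therefore predicts that, at near-linear rank, the running time jumps from polynomial to at least $2^{k^{1-o(1)}}$ once the factor is polynomially smaller than $\sqrt k$. The lower bounds are unconditional within the model, and are not proved for arbitrary algorithms. All three results extend to $\ell_p$ for $1\le p<2$.
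\end{abstract}

\section{Introduction}

Low rank approximation replaces a matrix $A\in\R^{n\times d}$ by a nearby matrix of rank at most $k$. In the Frobenius norm the SVD solves the problem, but a few corrupted entries can dictate its answer. The usual robust substitutes are the entrywise norms $\|M\|_p=(\sum_{i,j}|M_{ij}|^p)^{1/p}$ with $1\le p<2$, and above all $p=1$. Write
$$\OPT_k(A)=\min_{\rank L\le k}\|A-L\|_p .$$
An $\alpha$-approximation with output rank $k'$ returns a matrix of rank at most $k'$ with error at most $\alpha\OPT_k(A)$. It is \emph{bicriteria} if $k'>k$.

Exact $\ell_1$ low rank approximation is NP-hard \cite{GV}. The first approximation guarantees appeared in \cite{SWZ,CGK}, and \cite{BBB} gave an approximation scheme for each fixed $k$. Mahankali and Woodruff \cite{MW} then obtained two very different algorithms. One selects $O(k\log k\log d)$ columns in polynomial time and has factor $\tO(\sqrt k)$. The other has factor $1+\eps$ and rank $3k$, and takes $2^{\tO(k^2)}+\poly(nd)$ time for fixed $\eps$. Later work treats subset selection for other losses \cite{WY} and approximation schemes for even $p>2$ \cite{ABH}.

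The published lower bounds are far from these running times. For $1<p<2$, a constant factor needs time $2^{k^{\Omega(1)}}$ under the Small Set Expansion and Exponential Time Hypotheses \cite{BBB}. The same bound holds with additive error and for a constrained $\ell_1$ problem \cite{MW}. It does not explain the exponent $k^2$, or describe what lies between the two algorithms.
\begin{center}
\emph{\textbf{Question 1:} How much time does factor $\alpha$ cost, for $1\le\alpha\le\sqrt k$?}
\end{center}

A smooth interpolation such as $2^{(k/\alpha^2)^2}$ would fit both endpoints. It would make a small polynomial improvement over $\sqrt k$ fairly cheap, and extra rank might make it cheaper still.
\begin{center}
\emph{\textbf{Question 2:} With near-linear output rank, can factor $k^{1/2-\delta}$ be reached in time $2^{k^{O(\delta)}}\poly(nd)$?}
\end{center}

\subsection{Our Results}

Throughout, $p\in[1,2)$ is fixed and
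$$\theta=\frac1p-\frac12 .$$
Constants may depend on $p$, logarithms are natural unless marked, and $\tO$ hides powers of $\log k$.

\subsubsection{An Algorithm for Every Factor}

\begin{theorem}[Time--Approximation Trade-off]\label{thm:alg}
Given $A\in\R^{n\times d}$ and integers $k\ge2$ and $m\in[k,k^2]$, Algorithm \ref{alg} runs in $2^{\tO(m)}+\poly(nd)$ time. With probability at least $0.9$ it returns $\widehat A$ of rank at most $k$ with
$$\|A-\widehat A\|_p\le O\big((k^2/m)^{\theta}\big)\OPT_k(A).$$
\end{theorem}

For $p=1$, take $m\approx k^2/\alpha^2$. Table \ref{tab} compares the result with earlier algorithms.

\begin{table}[h]
\centering
\begin{tabular}{|c c c c|}
\hline
Paper & Output Rank & Factor & Time\\ \hline
\cite{CGK} & $k$ & $k+1$ & $d^k\poly(nd)$\\
\cite{BBB} & $k$ & $1+\eps$ & $(nd)^{\poly(k)}$\\
\cite{MW} & $k$ & $\poly(k)$ & $\poly(nd)$\\
\cite{MW} & $O(k\log k\log d)$ & $\tO(\sqrt k)$ & $\poly(nd)$\\
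\cite{MW} & $3k$ & $1+\eps$ & $2^{\tO(k^2)}+\poly(nd)$\\ \hline
This paper & $k$ & $O(\alpha)$, $1\le\alpha\le\sqrt k$ & $2^{\tO(k^2/\alpha^2)}+\poly(nd)$\\ \hline
\end{tabular}
\caption{Algorithms for $p=1$, with $\eps$ fixed. The second row assumes polynomially bounded integer entries.}
\label{tab}
\end{table}

\subsubsection{Lower Bounds against Low-Degree Polynomials}

We use the low-degree model \cite{Hop,KWB}. Polynomials of degree $m$ serve there as a proxy for algorithms with running time $2^{\tO(m)}$. This proxy matches, for example, the best known subexponential trade-off for sparse PCA \cite{DKWB}. For distributions $\cP,\cQ$ on matrices, let $\Adv_m(\cP,\cQ)$ be the least $a$ such that every polynomial $f$ of degree at most $m$ in the entries satisfies
$$|\E_{\cP}f-\E_{\cQ}f|\le a\sqrt{\operatorname{Var}_{\cQ}f}.$$

\begin{definition}[Hard Pair]
A family of pairs $(\cP,\cQ)$, with $k\to\infty$, is \emph{hard for degree $m$, factor $\alpha$ and output rank $k'$} if there is a threshold $\beta$ such that:
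\begin{enumerate}
\item $\OPT_k(A)\le\beta$ always holds for $A\sim\cP$;
\item $\OPT_{k'}(A)>\alpha\beta$ holds with probability $1-o(1)$ for $A\sim\cQ$;
\item $\Adv_m(\cP,\cQ)=o(1)$.
\end{enumerate}
\end{definition}

Any $\alpha$-approximation with output rank $k'$ distinguishes $\cP$ from $\cQ$, by comparing its error with $\alpha\beta$. The third condition says that no polynomial of degree $m$ separates them, even weakly.

\begin{theorem}[Matching Lower Bound]\label{thm:lb}
For infinitely many $k$ and every integer $m\in[k,k^2]$, there is a pair of distributions on square matrices of order at most $2k$ that is hard for degree $m$, factor $(k^2/m)^\theta/\log^7k$ and output rank $k+\lceil k/\log^3k\rceil$.
\end{theorem}

So the model answers Question 1 with the exponent $k^2/\alpha^2$, up to logarithmic factors. The next theorem gives its answer to Question 2, which is negative.

\begin{theorem}[Bicriteria Lower Bound]\label{thm:bi}
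For every $\delta\in(0,\theta)$ there is $c>0$ with the following property. For infinitely many $k$, there is a pair of distributions on square matrices of order $\poly(k)$ that is hard for degree $k^{1-\delta}$, factor $k^{\theta-\delta}$ and output rank $k^{1+c}$.
\end{theorem}

It was known that column subsets of near-linear size cannot beat the exponent $\theta$ \cite{SWZ,MW}. Theorem \ref{thm:bi} puts no restriction on the form of the output. Its degree is nearly matched by Theorem \ref{thm:alg}, which reaches factor $k^{\theta-\delta}$ with exponent $k^{1+O(\delta)}$.

\paragraph{What is not proved.}
We do not derive these lower bounds from the Exponential Time Hypothesis. Passing from polynomials to arbitrary algorithms is a heuristic, and some general forms of it are false \cite{BHJK,CL}. Also, for output rank $3k$ and a constant factor, our degree bound is only $k^{1-o(1)}$.

\subsection{Our Techniques}

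\paragraph{The algorithm.}
Suppose that $A=L+E$ is $r\times r$ with $r=\tO(k)$. After the $m$ largest entries of $E$ are guessed and removed, the rest has Frobenius norm at most $\|E\|_1/\sqrt m$. The SVD then has $\ell_1$ error $O(r/\sqrt m)\|E\|_1$. This is the source of the exponent $k^2/\alpha^2$.

As in \cite{SWZ}, we reduce to this case by guessing Lewis weight samples for an unknown solution. As in \cite{MW}, a crude initial solution keeps the guessing cheap. Two further steps are needed. We show that some near-optimal solution has Lewis weights dominated by a distribution that we can compute. We also extend a solution from the sample to all of $A$ with only constant loss, using a regression constrained in operator norm.

\paragraph{The matching lower bound.}
We take $\cQ$ to be Haar measure on the orthogonal group, and plant a solution quietly, in the spirit of \cite{BKW}. A planted matrix is $EW$, where $E$ is a sparse orthogonal matrix and $W$ fixes a large random subspace. Then $EW-E$ has reduced rank. The fixed subspace alone would reveal $E$ through $\tr W$. We hide it by giving all $\ell$-th roots of unity the same multiplicity, with $\ell\approx\log^2k$.

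The advantage then becomes a sum of squared Schur polynomials at roots of unity, weighted by character ratios. We need these ratios to be exponentially small for degrees up to $k^2$. Exponential character bounds for compact groups are developed in \cite{AGL,Char}. We give a short direct proof of the form that we use.

\paragraph{The bicriteria lower bound.}
The Hadamard matrix is the sum of a sparse matrix and a matrix of polynomially smaller rank \cite{AW}, and it also has low rank $\ell_p$ approximations \cite{Mal}. Such decompositions survive a constant number of multiplications. We show that a suitable product of constantly many $N\times N$ Hadamard matrices and signed permutations looks like a Haar matrix up to degree $N^{1-\delta}$. Vaikuntanathan and Zamir conjectured pseudorandomness for a different fast rotation, Kac's walk \cite{VZ}. Pillai, Smith and Vaikuntanathan proved that $\tO(Nm^2)$ steps of that walk fool degree $m$ \cite{PSV}.

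\subsection{Paper Outline}

Section \ref{sec:alg} proves Theorem \ref{thm:alg}, Section \ref{sec:lb} proves Theorem \ref{thm:lb}, and Appendix \ref{app} proves Theorem \ref{thm:bi}.

\section{Trading Time for Approximation with No Extra Rank}\label{sec:alg}

\subsection{Preliminaries: Notation and Lewis Weights}

We write $M^i$ for row $i$ of $M$, and $p^*$ for the conjugate exponent of $p$. Let $x_{[u]}$ keep the $u$ entries of $x$ of largest magnitude. For vectors, and so for matrices,
\begin{equation}\label{eq:basic}
\|x_{[u]}\|_p\le u^{\theta}\|x\|_2,\qquad \|x-x_{[u]}\|_2\le u^{-\theta}\|x\|_p .
\end{equation}
The first bound is H\"older's inequality. The second holds because each remaining entry has magnitude at most $u^{-1/p}\|x\|_p$.

\begin{lemma}[Initialization, Appendix C.2 of \cite{MW}]\label{lem:init}
In $\poly(nd)$ time one can find $B$ of rank at most $k$ such that, with probability $0.99$, $\|A-B\|_p\le f\OPT_k(A)$, where $f=\poly(k)$.
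\end{lemma}

For a subspace $\mathcal U\subset\R^n$, let $\sigma_i(\mathcal U)=\max\{|y_i|^p:y\in\mathcal U,\ \|y\|_p\le1\}$.

\begin{lemma}[Lewis Weights, see \cite{CP}]\label{lem:lewis}
There is $r=\tO(k)$, with $r\ge k$, such that the following holds whenever $1\le\dim\mathcal U\le k$. The $\ell_p$ Lewis weights $w_i$ of $\mathcal U$ sum to $\dim\mathcal U$ and satisfy $\sigma_i(\mathcal U)\le w_i\le k\sigma_i(\mathcal U)$. Let $\pi$ be a distribution with $\pi_i\ge w_i/(2k)$, and let $S$ have $r$ independent rows $e_i^T/(r\pi_i)^{1/p}$ with $i\sim\pi$. Then, with probability $0.9$, $\|Sy\|_p\ge\|y\|_p/2$ for all $y\in\mathcal U$.
\end{lemma}

\subsection{Algorithm and Analysis}

In Algorithm \ref{alg}, $K=\poly(k)$ is a power of two supplied by Lemma \ref{lem:dom}. The set $\mathcal N$ is a $\frac12$-net of the unit sphere in $\R^r$, of size $r^{O(r)}$. We put $u=\lceil mr^2/k^2\rceil\le r^2$.

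\begin{algorithm}[h]
\caption{Sample, guess the largest errors, apply the SVD, and extend.}\label{alg}
\begin{algorithmic}[1]
\State Compute $B$ by Lemma \ref{lem:init} and set $R=A-B$. If $R=0$, return $B$.
\State Let $q$ be the distribution with $q_i\propto\sigma_i(\col B)+\|R^i\|_p^p/\|R\|_p^p$. Define $q'$ from $B^T,R^T$ likewise.
\For{$10K^{4r}$ independent trials}
\State Draw $S\in\R^{r\times n}$ with independent rows $e_i^T/(rcq_i)^{1/p}$, where $i\sim q$ and $c$ is uniform in $\{1,2,4,\dots,K\}$.
\State Draw $T^T\in\R^{r\times d}$ from $q'$ in the same way.
\For{each $\widehat\kappa=2^{-i}\|R\|_p$ with integer $0\le i\le\log_2f$}
\For{each $F\in\R^{r\times r}$ with at most $u$ nonzero entries, all in $(\widehat\kappa/r^2)\mathbb Z\cap[-20\widehat\kappa,20\widehat\kappa]$}
\State Let $\widehat M$ be the rank-$k$ SVD of $SAT-F$, and $P$ the orthogonal projection onto $\row\widehat M$.
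\State Let $\widehat X$ minimize $\|SA-\widehat MX\|_p$ subject to $\|z^TX\|_p\le4r^\theta$ for all $z\in\mathcal N$.
\State Set $V=P\widehat X$, find $U$ minimizing $\|A-UV\|_p$, and record $UV$.
\EndFor
\EndFor
\EndFor
\State Return the best among the recorded matrices and the zero matrix.
\end{algorithmic}
\end{algorithm}

Assume that the initialization succeeds and that $\kappa=\OPT_k(A)>0$. We may also assume $\|A\|_p>2\kappa$, since otherwise the zero matrix is good enough.

\begin{lemma}[A Solution with Dominated Lewis Weights]\label{lem:dom}
There is $L\ne0$ of rank at most $k$ with $\|A-L\|_p\le2\kappa$, such that the Lewis weights of $\col L$ and $\row L$ are at most $Kq$ and $Kq'$ respectively, where $K=\poly(k)$.
\end{lemma}

\begin{proof}
Let $j$ be the least nonnegative integer with $\OPT_j(A)\le(2-j/k)\kappa$. Then $1\le j\le k$. Let $L$ attain $\OPT_j(A)$, and put $E=A-L$. By minimality of $j$, every matrix of rank less than $j$ is at distance more than $\kappa/k$ from $L$.

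Take $0\ne y\in\col L$, and let $x$ minimize $\|x\|_{p^*}$ subject to $Lx=y$. By duality, some $v\in\row L$ has $\|v\|_p=1$ and $v^Tx=\|x\|_{p^*}$. The matrix $L-yv^T/\|x\|_{p^*}$ annihilates both $x$ and $\ker L$, so its rank is less than $j$. Therefore
\begin{equation}\label{eq:pre}
\|x\|_{p^*}\le(k/\kappa)\|y\|_p .
\end{equation}

Put $Z=L-B=R-E$ and $\sigma_i=\sigma_i(\col B)$. Then $\|Z\|_p\le(f+2)\kappa$. Since $L$ is optimal for its rank, $\|E^i\|_p$ is the distance from $A^i$ to $\row L$. The distance from $B^i$ to $\row L$ equals $B^ig$ for some $g\in\ker L$ with $\|g\|_{p^*}\le1$, and
$$B^ig\le\sigma_i^{1/p}\|Bg\|_p=\sigma_i^{1/p}\|Zg\|_p\le\sigma_i^{1/p}\|Z\|_p .$$
The normalizing constant of $q$ is at most $k+1$. It follows that
$$\|Z^i\|_p\le2\|R^i\|_p+\sigma_i^{1/p}\|Z\|_p\le\poly(k)\,q_i^{1/p}\kappa .$$
Now $y=Bx+Zx$, so \eqref{eq:pre} gives
$$|y_i|\le\sigma_i^{1/p}\big(\|y\|_p+\|Z\|_p\|x\|_{p^*}\big)+\|Z^i\|_p\|x\|_{p^*}\le\poly(k)\,q_i^{1/p}\|y\|_p .$$
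Hence $w_i\le k\sigma_i(\col L)\le\poly(k)q_i$. The same argument applies to $L^T$.
\end{proof}

Fix this $L$ and $E=A-L$. Call $(S,T)$ \emph{good} if $\|SE\|_p,\|SET\|_p\le20\kappa$ and
$$\|Sy\|_p\ge\|y\|_p/4\quad(y\in\col L),\qquad\|v^TT\|_p\ge\|v\|_p/4\quad(v\in\row L).$$

\begin{lemma}[Finding a Good Sample]\label{lem:good}
Each trial is good with probability at least $K^{-4r}/2$.
\end{lemma}

\begin{proof}
Let $\pi=(q+w/\rank L)/2$, where $w$ is the vector of Lewis weights of $\col L$. Then $q/2\le\pi\le Kq$. Define $\pi'$ similarly.

First sample $S$ and $T^T$ from $\pi$ and $\pi'$ as in Lemma \ref{lem:lewis}. We have $\E\|SE\|_p^p\le\|E\|_p^p$ and $\E\|SET\|_p^p\le\|E\|_p^p$. By Markov's inequality and that lemma, with probability at least $0.6$ the pair is good, with $1/2$ in place of $1/4$. It stays good if each scaling factor shrinks by at most a factor of two.

The algorithm draws each sequence of $2r$ indices with at least $K^{-2r}$ times its probability under $\pi,\pi'$. For each index, with probability at least $1/K$ it picks $c$ with $\pi_i\le cq_i\le2\pi_i$, and likewise for $\pi'$. Multiplying these bounds proves the lemma.
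\end{proof}

\begin{lemma}[Extending from the Sample]\label{lem:ext}
Let $\alpha=(k^2/m)^\theta$. A good trial records a matrix with error $O(\alpha\kappa)$.
\end{lemma}

\begin{proof}
Take the value $\widehat\kappa\in[\kappa,2\kappa]$. Let $F$ be $(SET)_{[u]}$, rounded towards zero to the grid. The rounding error has Frobenius norm at most $\widehat\kappa/r\le u^{-\theta}\widehat\kappa$. So \eqref{eq:basic} gives $\|SET-F\|_F=O(u^{-\theta}\kappa)$.

Put $M=SLT$ and $\Gamma=\widehat M-M$. Since $M$ has rank at most $k$, the optimality of the SVD gives $\|\Gamma\|_F\le2\|SET-F\|_F$. Thus $r^{2\theta}\|\Gamma\|_F=O(\alpha\kappa)$.

Every feasible $X$ satisfies $\|z^TX\|_p\le8r^\theta\|z\|_2$ for all $z\in\R^r$. For any $r\times r$ matrix $Y$, we get
\begin{equation}\label{eq:ext}
\|YX\|_p\le8r^\theta\Big(\sum_i\|Y^i\|_2^p\Big)^{1/p}\le8r^{2\theta}\|Y\|_F .
\end{equation}

Define $X^*$ as follows. Given $z^T$, project it orthogonally onto $\{v^TT:v\in\row L\}$, and let $z^TX^*$ be the unique corresponding $v^T$. Then $\|v\|_p\le4\|v^TT\|_p\le4r^\theta\|z\|_2$, so $X^*$ is feasible. Also $LTX^*=L$. Hence
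$$\|SA-\widehat M\widehat X\|_p\le\|SA-\widehat MX^*\|_p\le\|SE\|_p+\|\Gamma X^*\|_p=O(\alpha\kappa).$$
Since $\widehat MV=\widehat M\widehat X$,
$$S(L-LTV)=(SA-\widehat M\widehat X)-SE+(\Gamma P)\widehat X .$$
Each term has norm $O(\alpha\kappa)$, the last one by \eqref{eq:ext}. The columns of $L-LTV$ lie in $\col L$, so $\|L-LTV\|_p=O(\alpha\kappa)$. The choice $U=LT$ therefore has error $O(\alpha\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Every recorded matrix has rank at most $\rank P\le k$. By Lemma \ref{lem:good}, some trial is good with probability at least $1-e^{-5}$, and Lemma \ref{lem:ext} then gives the error bound.

There are $k^{O(r)}r^{O(u)}=2^{\tO(m)}$ iterations. Each solves convex programs of size $r^{O(r)}\poly(nd)$. The analysis needs them only to additive error $\widehat\kappa$, and needs the numbers $\sigma_i$ only to a constant factor. The total time is $2^{\tO(m)}\poly(nd)$, and $ab\le a^2+b^2$ gives the stated form.
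\end{proof}

\section{A Matching Low-Degree Lower Bound}\label{sec:lb}

From now on $N$ is large and $\cQ$ is Haar measure on the orthogonal group $\mathrm O(N)$. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Preliminaries: The Orthogonal Group}

\begin{fact}[Concentration, Chapter 5 of \cite{Mec}]\label{fact:conc}
Let $U$ be uniform on either connected component of $\mathrm O(N)$. If $\phi$ is $1$-Lipschitz in the Frobenius norm, then $\Pr[|\phi(U)-\E\phi(U)|\ge x]\le2e^{-cNx^2}$.
\end{fact}

We recall some classical representation theory \cite{GW}. The irreducible representations $(\rho_\lambda,V_\lambda)$ of $\mathrm O(N)$ are indexed by partitions $\lambda$ whose first two columns have total length at most $N$. Write $d_\lambda$ for the dimension, $\chi_\lambda$ for the character and $|\lambda|=\sum_i\lambda_i$. The space $V_\lambda$ consists of the traceless tensors of symmetry type $\lambda$ in $(\C^N)^{\otimes|\lambda|}$. Here \emph{traceless} means that contracting any two positions gives zero.

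A polynomial of degree at most $m$ on $\mathrm O(N)$ is a combination of matrix entries of the $\rho_\lambda$ with $|\lambda|\le m$. Schur orthogonality and Cauchy--Schwarz therefore give, for any $\cP$ supported on $\mathrm O(N)$,
\begin{equation}\label{eq:adv}
\Adv_m(\cP,\cQ)^2\le\sum_{1\le|\lambda|\le m}d_\lambda\,\|\E_{A\sim\cP}\,\rho_\lambda(A)\|_F^2 .
\end{equation}

Let $s_\lambda(J)$ be the Schur polynomial evaluated at the eigenvalues of an $n\times n$ matrix $J$. It is zero if $\lambda$ has more than $n$ rows.

\begin{fact}[Stiefel Harmonics \cite{Gel,KV}]\label{fact:stiefel}
Suppose $N>2n$. The vectors of $V_\lambda$ fixed by $\mathrm O(N-n)$ form a representation of $\mathrm O(n)$ with character $s_\lambda$. Equivalently, $\E\chi_\lambda(J\oplus W')=s_\lambda(J)$ for $J\in\mathrm O(n)$ and Haar $W'\in\mathrm O(N-n)$.
\end{fact}

\subsection{A Haar Matrix Is Far from Low Rank}

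\begin{lemma}[Error under $\cQ$]\label{lem:rigid}
Let $N^{-1/4}\le\eps\le1/2$, with $\eps N$ an integer. With probability $1-o(1)$, $A\sim\cQ$ satisfies
$$\OPT_{(1-\eps)N}(A)\ge c\,\eps^3N^{1/2+2\theta}/\sqrt{\log N}.$$
\end{lemma}

\begin{proof}
Condition on $\det A$ throughout. Fix any matrix $F$. We first show that $M=A-F$ has few small singular values, by an integration by parts of the kind used in \cite{GKZ}. Put $\eta=\eps/8$ and
$$G=(M^TM+\eta^2I)^{-1},\qquad G'=(MM^T+\eta^2I)^{-1},\qquad X=AGM^T .$$
Replace $A$ by $e^{tB}A$, where $B$ is skew-symmetric. Using $I-MGM^T=\eta^2G'$, the derivative of $X$ at $t=0$ is
$$BX-\eta^2AGA^TBG'-XBX .$$
By invariance its expectation is zero. Take $B=B_{ij}=e_ie_j^T-e_je_i^T$, read off entry $(i,j)$, and sum over all $i,j$. We have $\sum_{i,j}(YB_{ij}Y')_{ij}=\tr Y\tr Y'-\tr(YY'^T)$ and $\tr G=\tr G'$. So
$$\E(\eta\tr G)^2=\E\big[(N-1)\tr X-(\tr X)^2+\|X\|_F^2+\eta^2\tr(AGA^TG')\big]\le\frac{N^2}4+\frac{N}{4\eta^2}+\frac N{\eta^2}\le N^2 .$$
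Each singular value of $M$ that is at most $\eta$ contributes at least $1/(2\eta)$ to $\eta\tr G$. Their expected number is thus at most $2\eta N=\eps N/4$. With probability at least $1/2$, there are at most $\eps N/2$ of them.

Let $\phi_F(A)$ be the Frobenius distance from $A-F$ to the matrices of rank at most $(1-\eps)N$. Define $\tau$ by $4\tau=\eta\sqrt{\eps N/2}$. We have shown that $\Pr[\phi_F\ge4\tau]\ge1/2$. The function $\phi_F$ is $1$-Lipschitz. Fact \ref{fact:conc} gives $\E\phi_F\ge3\tau$, and then
$$\Pr[\phi_F\le2\tau]\le2e^{-c\eps^3N^2}.$$

There are at most $N^{7u}$ matrices $F$ with at most $u$ nonzero entries, all in $N^{-2}\mathbb Z\cap[-N^2,N^2]$. Take $u=\lfloor c'\eps^3N^2/\log N\rfloor$ with $c'$ small. With probability $1-o(1)$, all these matrices have $\phi_F(A)>2\tau$.

Suppose now that $\rank(A-E)\le(1-\eps)N$ and $\|E\|_p\le\tau u^\theta$. Round $E_{[u]}$ to such an $F$. By \eqref{eq:basic}, $\phi_F(A)\le\|E-F\|_F\le\tau+1/N\le2\tau$, a contradiction. So the optimal error exceeds $\tau u^\theta$. This is at least the claimed bound because $\theta\le1/2$.
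\end{proof}

\subsection{The Planted Distribution and Its Analysis}

Let $N$ and $\ell$ be powers of two with $\log^2N\le\ell<2\log^2N$. Set
$$n=N/64,\qquad b=n/\ell,\qquad k=N-b .$$
Given $m\in[k,k^2]$, let $\Delta\ge1$ be the least power of two with $N\Delta\ge m$. Then $\Delta\le N$ and $N\Delta\le2m$. Let $J$ be an $n\times n$ permutation matrix with $b$ cycles of length $\ell$. The distribution $\cP$ is that of
$$A=EW,\qquad W=U(J\oplus W')U^T .$$
Here $U\in\mathrm O(N)$ and $W'\in\mathrm O(N-n)$ are Haar, and $E$ is block diagonal with $N/\Delta$ Haar blocks from $\mathrm O(\Delta)$. All choices are independent.

The next two lemmas bound the two factors in the advantage. Both treat the first $j$ rows of $\lambda$ separately, because a row may be much longer than $N$. Write $|\lambda|_{>j}=\sum_{i>j}\lambda_i$.

\begin{lemma}[Character Ratios]\label{lem:char}
Suppose that $\lambda$ has at most $n$ rows, and that $g\in\mathrm O(N)$ has $|\tr g|\le N/4$. Then
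$$\frac{|\chi_\lambda(g)|}{d_\lambda}\le2\sum_{j=0}^n\exp\big(-cjN-|\lambda|_{>j}/4\big).$$
\end{lemma}

\begin{proof}
Let $z_a=(e_{2a-1}+\sqrt{-1}\,e_{2a})/\sqrt2$ and $Z_i=(z_1,\dots,z_i)$. The unit highest weight vector $v$ of $V_\lambda$ is a tensor product with one factor $z_1\wedge\dots\wedge z_i$ for each column of length $i$. Let $U$ be Haar and put $g_i=Z_i^*U^TgUZ_i$. By Schur's lemma,
\begin{equation}\label{eq:hw}
\frac{\chi_\lambda(g)}{d_\lambda}=\E\langle v,\rho_\lambda(U^TgU)v\rangle=\E\prod_{i=1}^n(\det g_i)^{\lambda_i-\lambda_{i+1}} .
\end{equation}
Each $g_i$ is a contraction, so $|\det g_i|\le1$.

Write $g=(\tr g/N)I+g_0$, so that $\tr g_0=0$ and $\|g_0\|_F^2\le N$. By symmetry, an off-diagonal entry of $U^Tg_0U$ has second moment at most $1/(N-1)$. A diagonal entry has second moment at most $2\|g_0\|_F^2/(N(N+2))$. Both bounds are at most $2/N$. Only the leading $2i\times2i$ block affects $g_i$, so for $i\le N/64$,
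$$\E\|g_i\|_F\le\sqrt i/4+\sqrt{8i^2/N}\le0.61\sqrt i .$$

Call $i$ \emph{bad} if $\|g_i\|_F^2>i/2$. The function $U\mapsto\|g_i\|_F$ is $2$-Lipschitz. It depends on fewer than $N$ columns, so its law is the same on both components. By Fact \ref{fact:conc}, $i$ is bad with probability at most $2e^{-ciN}$. If $i$ is not bad, the AM--GM inequality gives $|\det g_i|\le2^{-i/2}\le e^{-i/4}$.

Let $j$ be the largest bad index, or $0$ if there is none. The product in \eqref{eq:hw} has magnitude at most
$$\exp\Big(-\frac14\sum_{i>j}i(\lambda_i-\lambda_{i+1})\Big)\le\exp(-|\lambda|_{>j}/4).$$
Summing over the possible values of $j$ proves the lemma.
\end{proof}

\begin{lemma}[Schur Polynomials at Roots of Unity]\label{lem:schur}
Suppose that $\lambda$ has at most $n$ rows and $|\lambda|\le N^2$. Then $s_\lambda(J)=0$ unless $\ell$ divides $|\lambda|$. For every $0\le j\le n$,
$$s_\lambda(J)^2\le\exp\big(6(jN+|\lambda|_{>j})/\log N\big).$$
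\end{lemma}

\begin{proof}
The complete symmetric polynomials $h_a$ of the eigenvalues of $J$ have generating function $(1-x^\ell)^{-b}$. So $h_a=0$ unless $a$ is a nonnegative multiple of $\ell$, and
$$h_{\ell y}=\binom{b+y-1}{y}\le\min\{b^y,(y+1)^b\}.$$
The Jacobi--Trudi formula is $s_\lambda(J)=\sum_{\sigma\in S_n}\operatorname{sgn}(\sigma)\prod_ih_{a_i}$, where $a_i=\lambda_i-i+\sigma(i)$. In a nonzero term the $a_i$ are nonnegative multiples of $\ell$ with sum $|\lambda|$. This proves the first claim.

Put $t=|\lambda|_{>j}$. Since $\sum_{i>j}\sigma(i)\le\sum_{i>j}i$, we have $\sum_{i>j}a_i\le t$. Use the bound $(y+1)^b$ for $i\le j$ and the bound $b^y$ for $i>j$. Each term then has magnitude at most $N^{2bj}N^{t/\ell}$.

A nonzero term is determined by $\sigma(1),\dots,\sigma(j)$ and the nonnegative integers $(a_i/\ell)_{i>j}$, whose sum is at most $t/\ell$. So there are at most $N^jN^{t/\ell}$ such terms. Hence $|s_\lambda(J)|\le N^{3bj+2t/\ell}$. The claim follows from $b\le N/\ell$ and $\ell\ge\log^2N$.
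\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
The matrix $J$ fixes a subspace of dimension $b$. So $A-E=E(W-I)$ has rank at most $k$. By \eqref{eq:basic},
$$\OPT_k(A)\le\|E\|_p\le\beta:=(2m)^\theta\sqrt N .$$
Under $\cQ$, apply Lemma \ref{lem:rigid} with $\eps=b/(2N)=1/(128\ell)$. With probability $1-o(1)$,
\begin{equation}\label{eq:null}
\OPT_{k+b/2}(A)\ge cN^{1/2+2\theta}/\log^{6.5}N>\beta\,(k^2/m)^\theta/\log^7k .
\end{equation}
Also $b/2\ge\lceil k/\log^3k\rceil$ for large $N$.

It remains to bound the advantage. The law of $W$ is invariant under conjugation. By Schur's lemma and Fact \ref{fact:stiefel}, $\E\rho_\lambda(W)=(s_\lambda(J)/d_\lambda)I$. The matrix $E$ is uniform on a subgroup, so $\E\rho_\lambda(E)$ is an orthogonal projection, whose squared Frobenius norm is $\E\chi_\lambda(E)$. Thus \eqref{eq:adv} becomes
\begin{equation}\label{eq:sum}
\Adv_m(\cP,\cQ)^2\le\sum_{1\le|\lambda|\le m}s_\lambda(J)^2\,\frac{\E\chi_\lambda(E)}{d_\lambda},
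\end{equation}
where only partitions with at most $n$ rows contribute.

The trace of a Haar matrix in $\mathrm O(\Delta)$ is symmetric. Its moment of order $2a$ is the dimension of the space of invariant tensors of order $2a$. Pairings span this space, so the moment is at most the Gaussian moment $(2a-1)!!$. Summing over the $N/\Delta$ independent blocks, we get
$$\Pr[|\tr E|>N/4]\le2e^{-N\Delta/32}\le2e^{-m/32}.$$
An integer $t$ has at most $e^{3\sqrt t}$ partitions. By Lemma \ref{lem:schur} with $j=0$, this event contributes to \eqref{eq:sum} at most
$$2e^{-m/32}\sum_{t\le m}e^{3\sqrt t+6t/\log N}=e^{-\Omega(m)}.$$

On the complementary event, apply Lemma \ref{lem:char}, and bound its $j$-th term using Lemma \ref{lem:schur} with the same $j$. At most $N^{3j}e^{3\sqrt t}$ of our partitions have $|\lambda|_{>j}=t$. When $j=0$, only $t\ge\ell$ contributes. The total is at most
$$2\sum_{\substack{j,t\ge0\\ j\ge1\text{ or }t\ge\ell}}\exp\Big(3j\log N+3\sqrt t+\frac{6(jN+t)}{\log N}-cjN-\frac t4\Big)=O(e^{-\ell/8}).$$
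Therefore $\Adv_m(\cP,\cQ)\le e^{-\Omega(\log^2N)}$, uniformly in $m$.
\end{proof}

\begin{remark}[Additive Error]
Every orthogonal $A$ has $\|A\|_p\le N^{1/2+2\theta}$. So the gap in \eqref{eq:null} survives an extra additive error of $\|A\|_p/\log^7k$. The rank-$k$ algorithm of \cite{MW} with error $(1+\eps)\OPT_k(A)+\|A\|_p/\poly(k)$ thus has the exponent that the model predicts, namely $k^2$ up to logarithmic factors when $\eps$ is fixed.
\end{remark}

\begin{remark}[Noise]
Adding the same independent noise $Z$ to both distributions cannot increase $\Adv_m$. Indeed, replacing $f(A)$ by $\E_Zf(A+Z)$ does not increase the degree or the variance. The optimal errors change by at most $\|Z\|_p$. So both lower bounds tolerate inverse-polynomial Gaussian noise, with the upper bound under $\cP$ then holding with high probability.
\end{remark}

\appendix
\section{A Lower Bound for Bicriteria Algorithms}\label{app}

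Let $N=2^q$ and $H=h^{\otimes q}$, where $h=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. We first build from $H$ an orthogonal matrix whose small submatrices all have small norm. The chaining argument follows those for subsampled Fourier matrices \cite{RV,HR}. Products of this form are also studied for dimension reduction in \cite{Chi}.

\begin{lemma}[Small Submatrices]\label{lem:rip}
There is a signed permutation matrix $\Pi$ such that, for all $t\le N$, every $t\times t$ submatrix of $Q=H\Pi H$ has operator norm at most $C\sqrt{t/N}\log^3N$.
\end{lemma}

\begin{proof}
Choose $\Pi$ uniformly. The permanent inequality of \cite{CLL} states that $\E\prod_af_a(\pi(a))\le\prod_a(\frac1N\sum_if_a(i)^2)^{1/2}$ for a uniform permutation $\pi$ and nonnegative functions $f_a$. Apply it to $f_a(i)=\cosh(\xi w_aw'_i)$, and use $\cosh^2y\le1+2y^2$ for $|y|\le1$. For fixed $w,w'$ and $|\xi|\|w\|_\infty\|w'\|_\infty\le1$, this gives
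$$\E e^{\xi\langle w,\Pi w'\rangle}\le\exp(\xi^2\|w\|_2^2\|w'\|_2^2/N).$$
So, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:bern}
|\langle w,\Pi w'\rangle|\le C\big(\|w\|_2\|w'\|_2\sqrt{y/N}+y\|w\|_\infty\|w'\|_\infty\big).
\end{equation}

Fix $t$ and put $\mu=t/N$. Take a $\frac14$-net of the unit sphere on each support of size $t$, with at most $(9N)^t$ points in total. It suffices to bound $|\langle Hx,\Pi Hx'\rangle|$ for net points $x,x'$. Let $\eps_j=2^{-j}\sqrt\mu$ and $j_*=\lceil\log_4t\rceil+1$.

The vector $v=Hx$ is a convex combination of the vectors $\pm\sqrt tHe_i$, whose entries have magnitude $\sqrt\mu$. By Hoeffding's inequality, some average of $O(4^j\log N)$ of them is within $\eps_j$ of $v$ in every coordinate. For $0<j<j_*$, obtain $v^{(j)}$ from this average by zeroing the entries of magnitude at most $2\eps_j$. Set $v^{(0)}=0$ and $v^{(j_*)}=v$. Every $v^{(j)}$ has $\|v^{(j)}-v\|_\infty\le3\eps_j$, has $\|v^{(j)}\|_2\le2$, and has at most $\eps_j^{-2}$ nonzero entries. The increments $w_j=v^{(j)}-v^{(j-1)}$ sum to $v$ and satisfy
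$$\|w_j\|_\infty\le9\eps_j,\qquad\|w_j\|_2\le4,\qquad\|w_j\|_1\le6/\eps_j .$$
As $x$ varies, $w_j$ takes $\exp(O(4^j\log^2N))$ values.

Consider increments $w_i,w'_j$ of $Hx,Hx'$ with $i\ge j$; the other case is symmetric. Apply \eqref{eq:bern} with $y=C4^i\log^2N$, and take a union bound over all increments and all $t$. With positive probability, all pairs satisfy
$$|\langle w_i,\Pi w_j'\rangle|\le C\big(\sqrt\mu\log N+2^{i-j}\mu\log^2N\big).$$
The same quantity is always at most $\|w_i\|_\infty\|w'_j\|_1\le54\cdot2^{j-i}$. The smaller of the two bounds is $O(\sqrt\mu\log N)$. Summing over the $O(\log^2N)$ pairs $(i,j)$ finishes the proof.
\end{proof}

\begin{lemma}[Invariant Traceless Tensors]\label{lem:tensor}
Let $1\le t\le N$. Let $f,g\in(\C^N)^{\otimes t}$ be traceless unit tensors fixed by all signed permutations. Then
$$|\langle f,Q^{\otimes t}g\rangle|\le\big(C(t/N)^{1/4}\log^3N\big)^t .$$
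\end{lemma}

\begin{proof}
An entry of $f$ depends only on the partition $\pi$ of its $t$ positions into blocks with equal indices. Call it $f_\pi$. By sign invariance it vanishes unless all blocks have even size, so we consider only such partitions, and $t$ is even. The total squared mass on entries with $b$ distinct indices is
$$M_b=N(N-1)\cdots(N-b+1)\sum_{|\pi|=b}|f_\pi|^2,\qquad b\le t/2 .$$

Let $e$ be a block of size two in $\pi$, and let $\pi_{B,e}$ result from merging $e$ with another block $B$. Contracting the two positions of $e$ gives $(N-b+1)f_\pi=-\sum_Bf_{\pi_{B,e}}$. Since $\sum_B|B\cup e|\le2t$, Cauchy--Schwarz yields
$$(N-b+1)^2|f_\pi|^2\le2t\sum_B\frac{|f_{\pi_{B,e}}|^2}{|B\cup e|}.$$
Sum this over all $\pi$ with $b$ blocks and all $e$. Each $\pi$ has at least $2b-t/2$ blocks of size two. A partition with $b-1$ blocks $B'$ appears in the sums on the right with total weight at most $\sum_{B'}\binom{|B'|}2/|B'|\le t/2$. Therefore
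$$(2b-t/2)(N-b+1)M_b\le t^2M_{b-1}.$$
For $b=\lfloor t/4\rfloor+j$ with $j\ge1$, this gives $M_b\le\frac{2t^2}{jN}M_{b-1}$. Iterating, $M_b\le(2t^2/N)^j/j!\le e^{2t}(t/N)^{b-t/4}$. The last bound also holds for $b\le t/4$, since $M_b\le1$. As $\binom Nb\le e^t(N/t)^b$, we get $\binom NbM_b\le e^{3t}(N/t)^{t/4}$.

Let $f_S$ be the part of $f$ whose set of indices is exactly $S$. Then
$$\sum_S\|f_S\|_2\le\sum_b\sqrt{\tbinom NbM_b}\le C^t(N/t)^{t/8},$$
and the same holds for $g$. Finally, $|\langle f_S,Q^{\otimes t}g_T\rangle|\le\|Q_{S,T}\|_{\mathrm{op}}^t\|f_S\|_2\|g_T\|_2$. Sum over $S,T$ and apply Lemma \ref{lem:rip}.
\end{proof}

The last lemma adapts the interpolation argument of \cite{AW} so that it controls the size of the error; compare \cite{Mal}. Let $\|\cdot\|_{1\to1}$ denote the largest $\ell_1$ norm of a column. This norm is submultiplicative.

\begin{lemma}[Decomposing the Hadamard Matrix]\label{lem:had}
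For fixed $0<\gamma<1/2$ and large $N$, there is $F$ with
$$\rank(H-F)\le2N^{1-2\gamma^2},\qquad\|F\|_{1\to1}\le N^{\psi(\gamma)},\qquad\text{where }\psi(\gamma)=2\gamma\log_2(3e/\gamma).$$
\end{lemma}

\begin{proof}
Let $G=\sum_{i=1}^qI^{\otimes(i-1)}\otimes\frac{I-h}2\otimes I^{\otimes(q-i)}$. It has eigenvalue $w$ with multiplicity $\binom qw$, and $H$ acts on that eigenspace as $(-1)^w$. Let $a,\dots,a+b$ be the integers within $\gamma q$ of $q/2$, so $b\le2\gamma q$. By the binomial theorem, the polynomial
$$\varphi(w)=(-1)^a\sum_{j=0}^b(-2)^j\binom{w-a}j$$
equals $(-1)^w$ at these integers. Set $F=\varphi(G)$. Hoeffding's inequality gives $\rank(H-F)\le2e^{-2\gamma^2q}N\le2N^{1-2\gamma^2}$. For $0\le w\le q$ we have $\|G-wI\|_{1\to1}\le3q$. Hence
$$\|F\|_{1\to1}\le\sum_{j\le b}\frac{(6q)^j}{j!}\le(3/\gamma)^{2\gamma q}e^{2\gamma q}=N^{\psi(\gamma)}.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bi}]
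Let $\ell=\lceil10/\delta\rceil$, and let $\cP$ be the law of
$$A=\Pi_0Q\Pi_1Q\cdots Q\Pi_\ell ,$$
where the $\Pi_i$ are independent uniform signed permutations. Let $P_\lambda=\E\rho_\lambda(\Pi_0)$, the projection onto the vectors that they fix. Then $\E\rho_\lambda(A)=(P_\lambda\rho_\lambda(Q)P_\lambda)^\ell$. For $t=|\lambda|\le N^{1-\delta}$, Lemma \ref{lem:tensor} bounds its operator norm by $N^{-\ell\delta t/5}\le N^{-2t}$. Since $\sum_{|\lambda|=t}d_\lambda^2\le N^{2t}$, \eqref{eq:adv} gives
$$\Adv_{N^{1-\delta}}(\cP,\cQ)^2\le\sum_{t\ge1}N^{2t}N^{-4t}=O(N^{-2}).$$

Choose $\gamma$ so small that $2\ell\psi(\gamma)\le\delta/2$, and let $k=\lceil N^{1-\gamma^2}\rceil$. Obtain $E$ from the product defining $A$ by replacing all $2\ell$ copies of $H$ with $F$. Replacing them one at a time shows that $\rank(A-E)\le4\ell N^{1-2\gamma^2}\le k$. Also $\|E\|_{1\to1}\le N^{\delta/2}$. Thus, under $\cP$,
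$$\OPT_k(A)\le\|E\|_p\le\beta:=N^{1/p+\delta/2}.$$
Under $\cQ$, Lemma \ref{lem:rigid} gives, with probability $1-o(1)$,
$$\OPT_{N/2}(A)\ge cN^{1/p+\theta}/\sqrt{\log N}>N^{\theta-\delta}\beta .$$
For large $N$ we have $N\ge k$ and $N/2\ge k^{1+\gamma^2}$. This proves the theorem, with $\gamma^2$ as the constant in the output rank.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. STOC 2017.
\bibitem{ABH} P.~Anderson, A.~Bakshi and S.~B.~Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.
\bibitem{AGL} N.~Avni, I.~Glazer and M.~Larsen. Fourier and small ball estimates for word maps on unitary groups. Preprint, 2024.
\bibitem{BBB} F.~Ban, V.~Bhattiprolu, K.~Bringmann, P.~Kolev, E.~Lee and D.~P.~Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA 2019.
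\bibitem{BKW} A.~S.~Bandeira, D.~Kunisky and A.~S.~Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.
\bibitem{BHJK} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~K.~Kothari. The quasi-polynomial low-degree conjecture is false. FOCS 2025.
\bibitem{CLL} E.~Carlen, E.~H.~Lieb and M.~Loss. An inequality of Hadamard type for permanents. Methods Appl.\ Anal.\ 13, 2006.
\bibitem{Char} Character estimates in compact Lie groups and $L^q$-mixing of word measures. arXiv:2612.09211.
\bibitem{CL} X.~Chen and S.~Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
\bibitem{Chi} R.~Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.
\bibitem{CGK} F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy and D.~P.~Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML 2017.
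\bibitem{CP} M.~B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.
\bibitem{DKWB} Y.~Ding, D.~Kunisky, A.~S.~Wein and A.~S.~Bandeira. Subexponential-time algorithms for sparse PCA. Found.\ Comput.\ Math.\ 24, 2024.
\bibitem{Gel} S.~Gelbart. A theory of Stiefel harmonics. Trans.\ Amer.\ Math.\ Soc.\ 192, 1974.
\bibitem{GV} N.~Gillis and S.~A.~Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. arXiv:1509.09236.
\bibitem{GW} R.~Goodman and N.~R.~Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{GKZ} A.~Guionnet, M.~Krishnapur and O.~Zeitouni. The single ring theorem. Ann.\ of Math.\ 174, 2011.
\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. SODA 2016.
\bibitem{Hop} S.~B.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell, 2018.
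\bibitem{KV} M.~Kashiwara and M.~Vergne. On the Segal--Shale--Weil representations and harmonic polynomials. Invent.\ Math.\ 44, 1978.
\bibitem{KWB} D.~Kunisky, A.~S.~Wein and A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.
\bibitem{MW} A.~V.~Mahankali and D.~P.~Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA 2021. arXiv:2007.10307.
\bibitem{Mal} Yu.~Malykhin. Widths and rigidity. Sb.\ Math.\ 215, 2024.
\bibitem{Mec} E.~S.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
\bibitem{PSV} N.~S.~Pillai, A.~Smith and V.~Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.
\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm.\ Pure Appl.\ Math.\ 61, 2008.
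\bibitem{SWZ} Z.~Song, D.~P.~Woodruff and P.~Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC 2017.
\bibitem{VZ} V.~Vaikuntanathan and O.~Zamir. Improving algorithmic efficiency using cryptography: trapdoored matrices and applications. SODA 2026.
\bibitem{WY} D.~P.~Woodruff and T.~Yasuda. New subset selection algorithms for low rank approximation: offline and online. STOC 2023.
\end{thebibliography}

\end{document}
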